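\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Pb}{\bar{\Phi}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\rc}[1]{\|#1\|_{\mathrm{rc}}}

\begin{document}

\title{Signal Proportion Estimation Under Arbitrary Unknown Covariance:
The Sharp Boundary and the Reference Sample It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proportion of signals among $m$ Gaussian statistics whose correlation matrix is both arbitrary and unknown, and is seen only through $n$ reference samples. We construct a lower confidence bound that is valid for every mean vector and every correlation matrix. If $n/\log m\to\infty$, the bound is consistent for randomly located signals everywhere above the Ingster--Donoho--Jin detection boundary. No sparsity, decay, factor or eigenvalue condition is imposed on the dependence. The sample size condition is exact: with $n=O(\log m)$, no method has this property. The bound also gains from dependence. It lowers the boundary by a factor $v_*\le1$, a residual variance of $\ell_1$-constrained regression. For homogeneous correlation structures, including all stationary fields on a torus, no larger gain is stable under vanishing entrywise perturbations. The proofs combine a regularity lemma for correlation matrices, an extrapolation of tail counts, and a perturbation argument that keeps the adjustment from creating false signals.

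\medskip
\textit{Keywords}: Detection boundary, Lower confidence bound, Phase diagram, Reference panel, Sparse inference, Unknown dependence
\end{abstract}

\section{Introduction}

A large study can often reveal how many of its variables carry a signal even when it cannot reveal which ones do. We consider this counting problem in the model
\begin{equation}\label{model}
X=(X_1,\ldots,X_m)^T\sim N(\bm\mu,\Sigma),
\end{equation}
where $\Sigma$ is a correlation matrix, possibly singular. Write $I_1=\{i:\mu_i\neq0\}$, $s=|I_1|$ and $\pi=s/m$. Following \citet{MR06}, we ask two things of an estimator $\hat\pi$. It should be a \emph{lower confidence bound},
\begin{equation}\label{valid}
\PP(\hat\pi\le\pi)\ge1-\alpha\qquad\text{for all }\bm\mu\in\mathbb R^m\text{ and all }\Sigma,
\end{equation}
and, for signals as weak as possible, it should be \emph{consistent}:
\begin{equation}\label{cons}
\PP\{(1-\epsilon)\pi<\hat\pi\le\pi\}\to1\qquad\text{for every }\epsilon>0.
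\end{equation}

Under independence the problem was solved by \citet{CJL07}. For arbitrary known $\Sigma$, \citet{Jeng23} gave a bound whose power decreases as dependence grows. \citet{BJ25} showed that removing principal factors can turn dependence into an advantage. They conclude by asking what happens when $\Sigma$ has to be estimated, either from an auxiliary dataset or from the data behind the statistics. This is the usual situation in applications. In genetics, for example, correlations come from a reference panel with far fewer individuals than variables.

Substituting an estimate for $\Sigma$ does not answer the question. When $n\ll m$, an arbitrary $\Sigma$ cannot be estimated in operator norm, and neither can its inverse. Near the detection boundary, signals can change tail counts by a polynomially small fraction, while the variances of adjusted statistics are known only to within $o(1)$. Moreover, any adjustment spreads each signal over other coordinates, which endangers (\ref{valid}).

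In this paper we show that none of these obstacles moves the boundary. Suppose that $n$ independent $N(0,\Sigma)$ reference vectors are available.
\begin{itemize}
\item If $n/\log m\to\infty$, one estimator satisfies (\ref{valid}), and for \emph{every} sequence of correlation matrices it satisfies (\ref{cons}) throughout the region that is estimable under independence (Theorem \ref{thm:main}). Thus independence is least favorable for randomly located signals, even when the dependence is unknown.
\item If $n=O(\log m)$, no such estimator exists (Theorem \ref{thm:n}).
\item The estimator lowers the boundary by a factor $v_*\le 1$ determined by $\Sigma$. This factor is exact in several standard models (Corollary \ref{cor:ex}), and locally minimax for every homogeneous $\Sigma$ (Theorem \ref{thm:hom}).
\end{itemize}

Section \ref{sec:old} reviews the known boundaries. Section \ref{sec:main} states the results, Section \ref{sec:est} constructs the estimator, and Section \ref{sec:conc} concludes. Proofs are collected in the Appendix.

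\section{Some existing boundaries}\label{sec:old}

We use the rare and weak calibration. Each index belongs to $I_1$ independently of the other indices, the noise and the reference data, with
\begin{equation}\label{calib}
\PP(i\in I_1)=m^{-\gamma},\qquad \mu_i=\sqrt{2h\log m}\;\ind\{i\in I_1\},\qquad \gamma\in(0,1),\ h>0 .
\end{equation}
For $\Sigma=I$, the detection boundary of \citet{Ing97} and \citet{DJ04} is
\[
\rho^*(\gamma)=\begin{cases}(\gamma-1/2)_+,&\gamma\le3/4,\\ (1-\sqrt{1-\gamma})^2,&\gamma>3/4.\end{cases}
\]
The bound of \citet{MR06} is consistent for $h>(2\gamma-1)_+$, and \citet{CJL07} reach $h>\rho^*(\gamma)$.

Now let $\Sigma$ be known, with $m^{-2}\sum_{i,j}|\Sigma_{ij}|=m^{-\eta}$. \citet{BJ25} show that the estimator of \citet{Jeng23} has boundary $\min\{\gamma,(2\gamma-\eta)_+\}$. After removing $k$ principal factors as in \citet{FHG12}, they obtain the sufficient condition
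\begin{equation}\label{BJ}
h>a_{\min}^{-2}\min\{\gamma,(2\gamma-\tilde\eta)_+\}.
\end{equation}
Here $a_{\min}^{-2}$ is the largest residual variance, and $\tilde\eta\le1$ is the exponent $\eta$ of the residuals. The realized factors must either be observed or be estimable under further conditions.

For detection, \citet{HJ10} showed that independence is the hardest case among well-conditioned matrices with polynomially decaying entries, and found the exact boundary for Toeplitz matrices of this kind. \citet{ZCX13} allow unknown but weak dependence, and \citet{KG23} find minimax rates under equicorrelation. \citet{HZ26} estimate the distribution of the means under arbitrary dependence, at a rate governed by $m/\|\Sigma\|_{\rm op}$. We know of no earlier proportion estimator that reaches $\rho^*$ for all $\Sigma$, even with $\Sigma$ known.

Random locations are needed for such a result. If the coordinates form perfectly correlated blocks of size $s$ and the signals fill one block, the data reduce to $m^\gamma$ independent variables with one nonzero mean. That mean is undetectable for $h<\gamma$. We use (\ref{calib}) only for consistency, and require (\ref{valid}) for all locations, signs and magnitudes.

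\section{Proportion estimation with unknown dependence}\label{sec:main}

\subsection{Measuring the gain from dependence}

Let $\|B\|_{\max}=\max_{i,j}|B_{ij}|$, and let $\rc{B}$ be the largest $\ell_1$ norm of a row or a column of $B$. The latter norm is submultiplicative. Call $B$ \emph{admissible} if $B_{ii}=0$ and $B_{ij}\ge-1$ for all $i,j$.

For a sequence $\Sigma=\Sigma_m$, let $v_*$ be the infimum of all $v>0$ with the following property. For every $\epsilon>0$ there are admissible $B_m$ with $\sup_m\rc{B_m}<\infty$ such that
\begin{equation}\label{vstar}
\#\{i:\Var(X_i-(B_mX)_i)>v\}\le\epsilon m\qquad\text{for all large }m.
\end{equation}
The value of $v_*$ is unchanged by perturbations of $\Sigma_m$ that vanish in $\|\cdot\|_{\max}$.

\begin{proposition}\label{prop:v}
We always have $v_*\le1$. For any bounded number $k$ of principal factors, $v_*\le\limsup_m a_{\min}^{-2}$.
\end{proposition}

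\subsection{A universal lower confidence bound}

All that we assume about $\Sigma$ is access to a correlation matrix $\hS$, independent of $X$, and a number $\delta=\delta_m$ such that
\begin{equation}\label{delta}
\PP(\|\hS-\Sigma\|_{\max}>\delta)\le\alpha/(2m).
\end{equation}
By Bernstein's inequality and a union bound, the sample correlation matrix of $n$ reference vectors satisfies (\ref{delta}) with $\delta=C\sqrt{\log(m/\alpha)/n}$, where $C$ is an absolute constant.

\begin{theorem}\label{thm:main}
Consider model (\ref{model}) with (\ref{delta}), and fix $\alpha\in(0,1)$. The randomized estimator $\hat\pi$ in (\ref{final}) uses only $X$, $\hS$, $\delta$ and $\alpha$, and has the following properties.

(i) For all $m\ge3$, all $\bm\mu$ and all $\Sigma$, we have $\PP(\hat\pi>\pi)\le\alpha/\log m$. In particular, (\ref{valid}) holds.

(ii) Let $\Sigma_m$ be any sequence of correlation matrices and let $\delta_m\to0$. Under (\ref{calib}), consistency (\ref{cons}) holds whenever
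\begin{equation}\label{cond}
h>v_*\,\rho^*(\gamma).
\end{equation}
In particular, it holds uniformly over all correlation matrices when $h>\rho^*(\gamma)$.
\end{theorem}

No rate is required of $\delta_m$, and no number of factors has to be chosen. Compared with (\ref{BJ}), the exponent $\tilde\eta$ has disappeared, and the best case $(2\gamma-1)_+$ has been replaced by $\rho^*(\gamma)$. Condition (C2) of \citet{BJ25}, under which they estimate the factors, makes the $k$th eigenvalue of $\Sigma$ of order $m$, so it forces $k$ to be bounded. In that setting, Proposition \ref{prop:v} shows that under (\ref{calib}) their full gain is retained without knowledge of $\Sigma$.

The proof also covers $t$-statistics, with $\hS$ computed from the same $n$ Gaussian observations. It uses only that, given the sample covariance matrix, $X$ is Gaussian with covariance within $\delta$ of $\hS$, and that in (ii) the nonzero means are uniformly $(1+o(1))\sqrt{2h\log m}$.

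\subsection{The necessary amount of reference data}

\begin{theorem}\label{thm:n}
For every $C>0$ there is $h_0>0$ with the following property. Let $n\le C\log m$, $\gamma\in[1/3,1)$ and $h\le h_0$. If $\hat\pi$ is computed from $X$ and $n$ reference vectors and satisfies (\ref{valid}), then under (\ref{calib}),
\[
\inf_\Sigma\PP(\hat\pi>0)\le\alpha+o(1).
\]
\end{theorem}

These parameters include points with $h>\rho^*(\gamma)$ on both sides of $\gamma=1/2$. The matrices in the proof are weakly equicorrelated blocks with unknown membership. The two theorems combine as follows.

\begin{corollary}
There is an estimator that satisfies (\ref{valid}), and satisfies (\ref{cons}) for all sequences $\Sigma_m$ and all $(\gamma,h)$ with $h>\rho^*(\gamma)$, if and only if $n/\log m\to\infty$.
\end{corollary}

\subsection{Sharpness of the gain}

Say that signals are \emph{undetectable} if the total variation distance between the law of $X$ under (\ref{calib}) and its law under $\bm\mu=0$ tends to zero. In that case no lower confidence bound is consistent, even if $\Sigma$ is known. The next proposition extends the classical lower bound of \citet{Ing97}; compare \citet{HJ10}.

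\begin{proposition}\label{prop:low}
Suppose that $\Sigma_m\succeq\Sigma^\circ_m\succeq c_0I$ for a constant $c_0>0$, and that
$\max_i[(\Sigma_m^\circ)^{-1}]_{ii}\le1/v+o(1)$. If $h<v\rho^*(\gamma)$, then signals are undetectable.
\end{proposition}

\noindent{\bf Illustrative examples.}

\begin{corollary}\label{cor:ex}
Fix $\rho\in(0,1)$. In each model below, $\hat\pi$ is consistent for $h>v_*\rho^*(\gamma)$ when $n/\log m\to\infty$, and signals are undetectable for $h<v_*\rho^*(\gamma)$.
\begin{center}
\begin{tabular}{ll}
\hline
Dependence structure & $v_*$\\
\hline
Blocks of size $b\to\infty$, correlation $\rho$ & $1-\rho$\\
Blocks of fixed size $b\ge2$, correlation $\rho$ & $(1-\rho)\{1+(b-1)\rho\}/\{1+(b-2)\rho\}$\\
$\Sigma_{ij}=\rho^{|i-j|}$ & $(1-\rho^2)/(1+\rho^2)$\\
$\Sigma=F+(1-\rho)I$, $F\succeq0$ of bounded rank & $1-\rho$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

For the first model, \citet{BJ25} require $h>(1-\rho)(2\gamma-1)_+$, with both $\Sigma$ and the realized factors known.

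The factor $v_*$ remains sharp without any spectral assumption. Call $\Sigma$ \emph{homogeneous} if the permutations of the coordinates that preserve it act transitively. Every stationary field on a discrete torus is homogeneous, whatever its spectrum, and so is every balanced hierarchical block model.

\begin{theorem}\label{thm:hom}
Let each $\Sigma_m$ be homogeneous, and let $h<v_*\rho^*(\gamma)$. There are correlation matrices $\Sigma'_m$ with $\|\Sigma'_m-\Sigma_m\|_{\max}\to0$ under which signals are undetectable along a subsequence.
\end{theorem}

Theorem \ref{thm:main} gives consistency above $v_*\rho^*$ under all such perturbations. So $v_*\rho^*$ is the exact local minimax boundary at every homogeneous sequence.

\section{Dependence-adjusted estimator with estimated covariance}\label{sec:est}

Put $L=\log m$, $\ell=\sqrt{2L}$ and $N=\lceil L^2\rceil$. Let $\xi$ denote a standard normal variable, with density $\phi$ and upper tail $\Pb$. Then $\Pb(x\ell)\le m^{-x^2}$ for $x\ge0$.

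We build one bound for each \emph{configuration} $\vartheta=(\kappa,R_0,v,a,\beta,\lambda)$ of rational numbers with $0<\kappa\le0.1$, $R_0\ge1$, $\kappa\le v\le2$, $a\ge\kappa$, $\lambda\ge\kappa$, and
\begin{equation}\label{margin}
\lambda^2\le\min(\beta,1-\beta)-\kappa,\qquad 2\lambda^2-(a+\lambda)^2\le\min(0,2\beta-1)-\kappa .
\end{equation}
The configuration looks for about $S=m^\beta$ signals of standardized height $a\ell$, using observations near $t=(a+\lambda)\ell$. Configurations do not depend on $m$. In this section, ``large $m$'' means $m\ge m_0(\vartheta)$, uniformly in $\bm\mu$ and $\Sigma$.

The following constants depend only on $(\kappa,R_0)$. With $c_1=c_1(\kappa)$ from Lemma \ref{lem:null} below, set
\begin{gather*}
\kappa_1=\kappa/100,\quad y=\kappa_1^2/8,\quad c=y^2,\quad d=\min\{(c/1500)^2,c_1/2\},\quad \tau=d^2/60,\\
Q=\lceil128/(\tau^2\kappa^4)\rceil,\quad \bar R=3^QR_0,\quad M=\lceil8\bar R/\kappa^3\rceil,\\
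\eta_0=\tau\kappa/80,\quad w=\eta_0\kappa/(10M),\quad \delta_0=\tau\kappa/\{4(1+\bar R)^2\}.
\end{gather*}

\subsection{Dependence adjustment via a regularity lemma}

For $R\ge1$, consider the convex quadratic program
\[
V(R)=\min_{B\in\mathcal B(R)}m^{-1}\tr\,\hG(B),\qquad \hG(B)=(I-B)\hS(I-B)^T,
\]
where $\mathcal B(R)=\{B:\rc B\le R,\ |B_{ii}|\le R/N,\ B_{ij}\ge-1-R/N\text{ for all }i,j\}$. The function $V$ is nonincreasing with values in $[0,1]$. So there is a first $R\in\{R_0,3R_0,\ldots,3^{Q-1}R_0\}$ with
\begin{equation}\label{stall}
V(R)-V(3R)\le1/Q.
\end{equation}
Let $B$ attain $V(R)$, and write $\hG=\hG(B)$. On the vertex set $\{i:\hG_{ii}\le v\}$, join $i\neq j$ when $|\hG_{ij}|>\tau\kappa/2$. Choose a maximal set of edges in which every vertex has degree at most $N$. Let $J$ be the set of vertices whose degree in the chosen set is less than $N$.

\begin{lemma}\label{lem:reg}
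Each $i\in J$ has $|\hG_{ij}|>\tau\kappa/2$ for fewer than $N$ other $j\in J$. Moreover, for every $B^\circ\in\mathcal B(R_0)$,
\[
m-|J|\le\#\{i:\hG_{ii}(B^\circ)>v-\kappa/2\}+\kappa m/2 .
\]
\end{lemma}

Taking $B^\circ=0$ and $v\ge1+\kappa$, we see that \emph{every} correlation matrix can be nearly decorrelated, on most coordinates, by a transformation with bounded row and column sums. That boundedness is why entrywise knowledge of $\Sigma$ suffices. The stopping rule (\ref{stall}) is the energy increment device of graph regularity lemmas \citep{FK99}; see \citet{BSV23} for another link between regularity and covariance. The regression is related to the nodewise lasso of \citet{MB06} and the innovated transform of \citet{HJ10}.

For $0\le\eta\le\eta_0$ and $i\in J$, define the adjusted statistics
\begin{equation}\label{Z}
Z_i^\eta=v^{-1/2}\{X_i-(1-\eta)(BX)_i\}+(1+2\tau-\hG_{ii}/v)^{1/2}\zeta_i ,
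\end{equation}
where the $\zeta_i$ are new independent standard normal variables. From here on, $\eta$ denotes this perturbation parameter. Call a Gaussian vector $(Z_i)_{i\in J}$ \emph{regular} if $\Var Z_i\in[1+\tau,1+3\tau]$ and each $i$ has $|\Cov(Z_i,Z_j)|>\tau$ for at most $N$ indices $j$, including $i$.

\begin{lemma}\label{lem:Z}
If $\|\hS-\Sigma\|_{\max}\le\delta_0$, then given $\hS$, each vector $Z^\eta$ is regular.
\end{lemma}

\subsection{Counting signals from the tail}

Let $\mathcal W=[(a-w)\ell,(a+w)\ell]$ and $\psi(z)=\ind\{z\in\mathcal W\}$. We would like to count the signals that land in $\mathcal W$, but noise overwhelms them there. We therefore recover this count from windows near $t$.

The tool is the approximation of a monomial by a polynomial of lower degree \citep{NR76}, in the probabilistic form given by \citet{SV14}. Let $q=\lceil L\rceil$, let $\Xi$ be a sum of $q$ independent random signs, and let $\mathsf T_k$ be the Chebyshev polynomials. Put
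\[
P(z)=\EE\big[\mathsf T_{|\Xi|}(z)\,\ind\{|\Xi|\le\kappa_1q\}\big]=\sum_{k\le\kappa_1q}p_kz^k .
\]
With $\lambda_k=\lambda\ell(1-k/q)$, define
\[
g(z)=\sum_{k\le\kappa_1q}p_k\,e^{\lambda_k^2/2+\lambda_ky\ell}\,\psi(z-\lambda_k),\qquad
g_0(z)=m^{\lambda^2}\ind\{z>t-14\sqrt d\,\ell\}.
\]

\begin{lemma}\label{lem:ext}
For large $m$, both $f=g$ and $f=g_0$ satisfy
\begin{equation}\label{env}
|f(z)|\le m^{\lambda^2+2\kappa_1}\ind\{z\ge t-2\kappa_1\ell\}.
\end{equation}
Moreover, for every $u\in\mathbb R$,
\begin{equation}\label{approx}
|\EE(g-\psi)(u+\xi)|\le m^{-c}\{1+m^{\lambda^2}\Pb(t-w\ell-u)\}.
\end{equation}
\end{lemma}

Small correlations and small variance errors act mainly through Hermite polynomials of low degree \citep{Efron10}, so we remove those components. Let $H_k$ be the orthonormal Hermite polynomials, $f_k=\EE f(\xi)H_k(\xi)$ and $\|f\|^2=\EE f(\xi)^2$. Define
\[
f^\circ(z)=\ind\{|z|\le3\ell\}\sum_{0\le k\le\kappa_2L}f_kH_k(z).
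\]

\begin{lemma}\label{lem:null}
There are $\kappa_2,c_1>0$, depending only on $\kappa$, such that for large $m$ and all bounded $f$,
\[
\sup_z|f^\circ(z)|\le m^{\kappa_1}\|f\|,\qquad \sup_{|u|\le c_1\ell}|\EE(f-f^\circ)(u+\xi)|\le m^{-2}\|f\| .
\]
\end{lemma}

For a regular vector $Z$ with mean $\theta$, let
\[
T(f)=\sum_{i\in J}(f-f^\circ)(Z_i),\qquad A=\{i\in J:|\theta_i|>1\},\qquad D=m^{\lambda^2}\sum_{i\in A}\Pb(t-\theta_i).
\]
The extrapolation error depends on the unknown $D$. The statistic $T(g_0)$ certifies that $D$ is small.

\begin{proposition}\label{prop:core}
Let $Z$ be regular with arbitrary mean, and let $m$ be large. Each of the following holds with probability at least $1-m^{-d}$.

(a) If $T(g_0)\le m^{c/4}S$, then $\big|T(g)-\#\{i\in A:Z_i\in\mathcal W\}\big|\le m^{-c/5}(S+|A|)$.

(b) If $|A|+D\le m^{c/10}S$, then $T(g_0)\le m^{c/4}S$.
\end{proposition}

\subsection{The estimator}

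The set $A$ may contain many noise variables, because $B$ spreads signals across coordinates. This is the reason for $\eta$ in (\ref{Z}). The adjusted mean of a noise variable moves with $\eta$ and soon leaves $\mathcal W$, while that of an isolated signal stays in place. Minimizing over $\eta$ therefore removes the false counts.

\begin{algorithm}[!h]
\caption{Lower bound for one configuration $\vartheta$}
\begin{enumerate}
\item Compute $B$ and $J$ from $\hS$.
\item For each $\eta\in\{\eta_0/M,2\eta_0/M,\ldots,\eta_0\}$, compute the statistics $T^\eta(g)$ and $T^\eta(g_0)$ from $Z^\eta$.
\item If $\|X\|_\infty>(a\sqrt v+2)\ell$ or $\max_\eta T^\eta(g_0)>m^{c/4}S$, return $\hat s_\vartheta=0$.
\item Otherwise return $\hat s_\vartheta=\big(\min_\eta T^\eta(g)-m^{-c/5}S\big)_+/(1+2\kappa)$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:valid}
For large $m$, all $\bm\mu$ and all $\Sigma$, we have $\PP(\hat s_\vartheta>s\mid\hS)\le m^{-w^2/4}$ whenever $\|\hS-\Sigma\|_{\max}\le\delta_0$.
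\end{proposition}

Enumerate the configurations as $\vartheta_1,\vartheta_2,\ldots$. Choose $m_k\ge k$ so that, for $m\ge m_k$, Proposition \ref{prop:valid} applies to $\vartheta_k$ and its bound is at most $\alpha2^{-k-1}/L$. With $\max\emptyset=0$, the estimator is
\begin{equation}\label{final}
\hat\pi=m^{-1}\max\{\hat s_{\vartheta_k}:\ m_k\le m,\ \delta\le\delta_0(\vartheta_k)\}.
\end{equation}

\section{Conclusion}\label{sec:conc}

For randomly located signals of common strength, arbitrary unknown dependence does not shrink the estimable region, provided the reference sample is of larger order than $\log m$. This proviso cannot be weakened. The same sample is enough to realize the gain $v_*$, and coverage holds for every mean vector.

The estimator is designed to establish the boundary. Its constants are very large, and we do not propose it for use at moderate $m$. A practical version remains to be found. We also leave open the exact gain for general inhomogeneous $\Sigma$, where (\ref{cond}) is proved only to be sufficient, and the exact boundary when $n/\log m$ has a finite limit.

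\section{Appendix: Proofs}

Below, $C$ is a constant that may change from line to line, and $\|Y\|_2=(\EE Y^2)^{1/2}$ for a random variable $Y$.

\subsection{A preliminary lemma}

For $x\in\mathbb R$ and $0\le e\le1$,
\begin{equation}\label{shift}
\Pb(x-e\ell)\le m^{10e}\Pb(x)+m^{-9}.
\end{equation}
Indeed, if $x>4\ell$, the left side is at most $\Pb(3\ell)$. Otherwise use $\phi/\Pb\le5\ell$ on $(-\infty,4\ell]$.

\begin{lemma}\label{lem:mom}
Let $Z$ be regular with mean $\theta$, and let $U_i\sim N(0,\Var Z_i-1)$. For bounded $f$, put $F(u)=\EE f(u+\xi)$. For every $J'\subseteq J$,
\begin{equation}\label{mom}
\EE\Big\{\sum_{i\in J'}f(Z_i)\Big\}^2\le N\sum_{i\in J'}\EE f(Z_i)^2+\Big\{\sum_{i\in J'}\|F(\theta_i+U_i)\|_2\Big\}^2.
\end{equation}
Also $\PP(|U_i|>d\ell)\le m^{-18}$, and for $0\le e\le1/2$,
\begin{equation}\label{tail}
\PP(Z_i\ge t-e\ell)\le\|\Pb(t-e\ell-\theta_i-U_i)\|_2\le m^{10(e+d)}\Pb(t-\theta_i)+2m^{-9}.
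\end{equation}
\end{lemma}

\noindent{\bf Proof:} Suppose $|\Cov(Z_i,Z_j)|\le\tau$. Then the covariance matrix of $(Z_i,Z_j)$ minus the identity is positive semidefinite. So the pair has the law of $(\theta_i+U_i+\xi_i,\theta_j+U_j+\xi_j)$, where $\xi_i$, $\xi_j$ and $(U_i,U_j)$ are independent. Hence
\[
\EE f(Z_i)f(Z_j)=\EE F(\theta_i+U_i)F(\theta_j+U_j)\le\|F(\theta_i+U_i)\|_2\|F(\theta_j+U_j)\|_2 .
\]
For the remaining pairs use $2f(Z_i)f(Z_j)\le f(Z_i)^2+f(Z_j)^2$. This proves (\ref{mom}). Since $\Var U_i\le3\tau=d^2/20$, we have $\PP(|U_i|>d\ell)\le2m^{-20}$. Splitting on this event and applying (\ref{shift}) gives (\ref{tail}).

\subsection{Proof of Lemma \ref{lem:reg}}

By maximality, every edge between two vertices of $J$ was chosen. This gives the first claim.

Form a matrix whose $i$th row is that of $B$ or of $B^\circ$, whichever gives the smaller residual variance under $\hS$. Its column sums are at most $2R$, so it lies in $\mathcal B(3R)$. By (\ref{stall}),
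\[
\sum_i\{\hG_{ii}-\hG_{ii}(B^\circ)\}_+\le m/Q.
\]
Hence at most $2m/(Q\kappa)\le\kappa m/4$ indices have both $\hG_{ii}>v$ and $\hG_{ii}(B^\circ)\le v-\kappa/2$.

It remains to bound the number $\sigma m$ of vertices of degree $N$. Let $G_{ij}=\mathrm{sgn}(\hG_{ij})/N$ on the chosen edges, and $G_{ij}=0$ elsewhere. Then $G$ is symmetric and $\rc G\le1$. For $x\in[0,1]$, put $B'=B+xG(I-B)$. The entries of $G(I-B)$ have modulus at most $(1+R)/N$, and $\rc{B'}\le2R+1$. So $B'\in\mathcal B(3R)$. Write $\tau'=\tau\kappa/2$. Since $I-B'=(I-xG)(I-B)$,
\[
\tr\,\hG(B')=\tr\,\hG-2x\,\tr(G\hG)+x^2\tr(G\hG G)\le\tr\,\hG-2x\tau'\sigma m+2x^2m .
\]
Here we used $|\hG_{ij}|\le v\le2$ on the vertex set. Taking $x=\tau'\sigma/2$ and using (\ref{stall}) gives $(\tau'\sigma)^2/2\le1/Q$. Thus $\sigma\le\kappa/4$.

\subsection{Proof of Lemma \ref{lem:Z}}

The covariance matrix of $Y=(I-B)X$ is entrywise within $(1+\bar R)^2\delta_0=\tau\kappa/4$ of $\hG$. In particular, $\Var Y_i\le3$ on $J$. The braces in (\ref{Z}) contain $Y_i+\eta(X_i-Y_i)$. As $\Var X_i\le2$, the second term changes covariances on $J$ by at most $20\eta_0=\tau\kappa/4$. After division by $v\ge\kappa$, the total error is at most $\tau/2$. The claim follows from (\ref{Z}) and Lemma \ref{lem:reg}.

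\subsection{Proof of Lemma \ref{lem:ext}}

The identity $\cos^qx=\EE\cos(\Xi x)$ gives $z^q=\EE\,\mathsf T_{|\Xi|}(z)$. We have $|\mathsf T_k|\le1$ on $[0,1]$ and $\mathsf T_k\ge0$ on $[1,\infty)$. With Hoeffding's inequality, this yields
\begin{equation}\label{NR}
|P(z)-z^q|\le2m^{-\kappa_1^2/2}\quad(0\le z\le1),\qquad 0\le P(z)\le z^q\quad(z\ge1).
\end{equation}
The Chebyshev recurrence gives $\sum_k|p_k|\le3^{\kappa_1q}$. Since $\lambda\le1$, we get $|g|\le3^{\kappa_1q}m^{\lambda^2+2y}\le m^{\lambda^2+2\kappa_1}$. Also $g$ vanishes below $t-(w+\kappa_1)\ell$. This proves (\ref{env}) for $g$, and it is immediate for $g_0$.

Put $z_b=\exp\{-\lambda\ell(u-b+y\ell)/q\}$. Completing the square gives
\[
\EE(g-\psi)(u+\xi)=\int_{\mathcal W}\phi(b-u)\{z_b^{-q}P(z_b)-1\}\,db .
\]
Where $b-u\ge y\ell$, we have $z_b\ge1$. By (\ref{NR}), this part of the integral has modulus at most $\Pb(y\ell)\le m^{-c}$. The rest has modulus at most
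\[
2m^{-\kappa_1^2/2}\int_{\mathcal W}\phi(b-u)e^{\lambda\ell(u-b+y\ell)}\,db
\le2m^{-\kappa_1^2/2+2y+\lambda^2}\,\Pb(t-w\ell-u).
\]
Since $2y=\kappa_1^2/4>c$, this proves (\ref{approx}).

\subsection{Proof of Lemma \ref{lem:null}}

Let $p=\sum_{k\le\kappa_2L}f_kH_k$. Mehler's formula states that
$\sum_kr^kH_k(z)^2=(1-r^2)^{-1/2}e^{rz^2/(1+r)}$. For $r\le1/2$ and $|z|\le3\ell$, Cauchy--Schwarz therefore gives
\[
p(z)^2\le2\|f\|^2m^{18r+\kappa_2\log(1/r)}.
\]
Choose $r$, and then $\kappa_2$, to make the exponent less than $\kappa_1$. This proves the first bound.

Choose $c_1\le0.1$ with $\kappa_2\log(2c_1^2)\le-7$, and let $|u|\le c_1\ell$. Since $\EE H_k(u+\xi)=u^k/\sqrt{k!}$,
\[
|\EE(f-p)(u+\xi)|^2\le\|f\|^2\sum_{k>\kappa_2L}\frac{u^{2k}}{k!}\le\|f\|^2(2c_1^2)^{\kappa_2L}e^L\le m^{-6}\|f\|^2 .
\]
By a change of measure and Cauchy--Schwarz,
\[
|\EE(p-f^\circ)(u+\xi)|\le\|f\|\,e^{u^2/2}\,\PP(|\xi+2u|>3\ell)^{1/2}\le m^{-3}\|f\|.
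\]
Together these prove the second bound.

\subsection{Proof of Proposition \ref{prop:core}}

Note from (\ref{margin}) that $\lambda^2\le1/2$ and $S\ge m^{\lambda^2+\kappa}$.

\emph{Step 1: coordinates outside $A$.} Let $f\in\{g,g_0\}$. For $i\in J\setminus A$, we have $\Pb(t-\theta_i)\le m^{-(a+\lambda)^2+o(1)}$. By (\ref{env}), (\ref{shift}), (\ref{tail}) and (\ref{margin}),
\[
\max\{\|f\|^2,\EE f(Z_i)^2\}\le m^{2\lambda^2-(a+\lambda)^2+34\kappa_1}+m^{-7}\le2m^{-0.66\kappa}\min(1,S^2/m).
\]
Lemma \ref{lem:null} then gives $\sup|f^\circ|^2\le2m^{-0.64\kappa}\min(1,S^2/m)$. In particular, $\sup|f^\circ|\le m^{-\kappa/4}$.

The function $F(u)=\EE(f-f^\circ)(u+\xi)$ is bounded by $2m$ everywhere, and by $m^{-2}$ for $|u|\le1+d\ell$. So $\|F(\theta_i+U_i)\|_2\le2m^{-2}$ for $i\in J\setminus A$. By (\ref{mom}), the second moment of $\sum_{J\setminus A}(f-f^\circ)(Z_i)$ is at most $m^{-0.6\kappa}S^2$. Hence, with probability at least $1-m^{-\kappa/10}$,
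\begin{equation}\label{s1}
\Big|T(f)-\sum_{i\in A}f(Z_i)\Big|\le m^{-\kappa/4}(S+|A|).
\end{equation}

\emph{Step 2: extrapolation.} Let $K=S+|A|+D$, and apply (\ref{mom}) to $g-\psi$ on $A$. By (\ref{env}) and (\ref{tail}), the first term is at most
\[
2N(m^{\lambda^2+34\kappa_1}D+1+|A|)\le m^{-\kappa/2}K^2.
\]
By (\ref{approx}) and (\ref{tail}), the second is at most $m^{-2c}(|A|+m^{10(w+d)}D+1)^2\le m^{-1.8c}K^2$. So with probability at least $1-2m^{-0.8c}$,
\begin{equation}\label{s2}
\Big|\sum_{i\in A}(g-\psi)(Z_i)\Big|\le m^{-c/2}(S+|A|+D).
\end{equation}

\emph{Step 3: the certificate.} We show that if $D\ge S$, then
\begin{equation}\label{s3}
\PP\Big\{\sum_{i\in A}g_0(Z_i)\ge D/4\Big\}\ge1-m^{-24d}.
\end{equation}
Let $D_0=m^{-\lambda^2}D\ge m^\kappa$ and $Y=\#\{i\in A:Z_i>t\}$. Since $\Var Z_i\ge1$, we have $\PP(Z_i>t)\ge\Pb(t-\theta_i)/2$. Thus $\EE Y\ge D_0/2$. By (\ref{mom}) and (\ref{tail}), $\EE Y^2\le5m^{20d}D_0^2$. The Paley--Zygmund inequality gives $\PP(Y\ge D_0/4)\ge m^{-21d}$.

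Let $Z_*$ be the $\lceil D_0/4\rceil$th largest of $(Z_i)_{i\in A}$, so that $\PP(Z_*>t)\ge m^{-21d}$. It is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, each of the events $\pm(Z_*-\EE Z_*)\ge7\sqrt d\,\ell$ has probability at most $m^{-24d}$. The upper tail bound forces $\EE Z_*>t-7\sqrt d\,\ell$. The lower tail bound then gives $Z_*>t-14\sqrt d\,\ell$ with probability at least $1-m^{-24d}$. This proves (\ref{s3}).

\emph{Step 4: conclusion.} Suppose that (\ref{s1}) holds for $g$ and $g_0$, that (\ref{s2}) holds, and that the event in (\ref{s3}) occurs if $D\ge S$. Then $T(g_0)\le m^{c/4}S$ implies $D\le8m^{c/4}(S+|A|)$. Inserting this in (\ref{s2}) and using (\ref{s1}) proves (a).

For (b), inequality (\ref{tail}) gives $\EE\sum_Ag_0(Z_i)\le m^{150\sqrt d}D+1\le m^{c/5}S+1$. Now apply Markov's inequality and (\ref{s1}). In both parts, the exceptional probabilities sum to less than $m^{-d}$.

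\subsection{Proof of Proposition \ref{prop:valid}}

Condition on $\hS$. If $\|\bm\mu\|_\infty>(a\sqrt v+3)\ell$, the algorithm returns zero with probability at least $1-m^{-1/2}$. So assume otherwise. The mean of $Z_i^\eta$ is
\[
\theta_i^\eta=v^{-1/2}\{\mu_i-(1-\eta)(B\bm\mu)_i\}.
\]
The column sums of $B$ are at most $\bar R$, so for every $\eta$,
\begin{equation}\label{A}
|A|\le\|\theta^\eta\|_1\le Cs\ell,\qquad C=C(\vartheta).
\end{equation}

Say that $i\in J\setminus I_1$ is \emph{false at $\eta$} if $|\theta_i^\eta-a\ell|\le2w\ell$. Such an index has $|(B\bm\mu)_i|\ge a\sqrt v\,\ell/2$. This has two consequences. First, at most
\[
\frac{\bar Rs\|\bm\mu\|_\infty}{a\sqrt v\,\ell/2}\le\frac{8\bar Rs}{\kappa^2}
\]
indices are false at some $\eta$. Second, for such an index, consecutive grid values of $\eta$ change $\theta_i^\eta$ by at least $\eta_0\kappa\ell/(2M)=5w\ell$. So it is false at no more than one grid value. Hence there is a grid value at which at most $8\bar Rs/(\kappa^2M)\le\kappa s$ indices are false. Fix this value, which does not depend on the noise. Then
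\[
\#\{i\in A:Z^\eta_i\in\mathcal W\}\le(1+\kappa)s+\#\{i\in A:|Z_i^\eta-\theta^\eta_i|>w\ell\}.
\]
The last count has mean at most $2|A|m^{-w^2/2}$. By (\ref{A}), it exceeds $\kappa s/2$ with probability at most $C\ell m^{-w^2/2}$; if $s=0$ it is zero. By Lemma \ref{lem:Z} and Proposition \ref{prop:core}(a), outside a further event of probability $m^{-d}$, either the algorithm returns zero or
\[
T^\eta(g)\le(1+3\kappa/2)s+m^{-c/5}(S+Cs\ell)\le(1+2\kappa)s+m^{-c/5}S .
\]
In both cases $\hat s_\vartheta\le s$.

\subsection{Proof of Theorem \ref{thm:main}}

Part (i) follows from (\ref{delta}), Proposition \ref{prop:valid} and a union bound, which give $\alpha/(2m)+\alpha/(2L)$.

For (ii), every fixed configuration enters (\ref{final}) for large $m$. It is therefore enough to find, for arbitrarily small $\kappa$, a configuration with $\PP\{\hat s_\vartheta\ge(1-4\kappa)s\}\to1$.

\emph{Choice of configuration.} Choose a rational $v\in(v_*,2]$ with $h/v>\rho^*(\gamma)$, and put $u=\sqrt{h/v}$. There is a rational $\lambda>0$ with
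\[
\lambda^2<\min(\gamma,1-\gamma),\qquad 2\lambda^2-(u+\lambda)^2<\min(0,1-2\gamma).
\]
For $\gamma\le1/2$, take $\lambda$ small. For $1/2<\gamma<3/4$, take $\lambda$ near $\sqrt{\gamma-1/2}$, which is less than $u$. For $\gamma\ge3/4$, take $\lambda$ just below $\sqrt{1-\gamma}$, and use $u+\sqrt{1-\gamma}>1$.

For all small $\kappa$, we then have $v-\kappa>v_*$, and the constraints on a configuration hold for all $(a,\beta)$ near $(u,1-\gamma)$. By (\ref{vstar}), there are $R_0$ and admissible $B^\circ$ with $\rc{B^\circ}\le R_0$ whose residual variances exceed $v-\kappa$ at no more than $\kappa m/2$ indices. The pair $(\kappa,R_0)$ determines $w$. Finally, choose rational $a,\beta$ satisfying the constraints, with $|a-u|\le w/2$ and $|\beta-(1-\gamma)|\le w$.

Condition on an $\hS$ within $\delta_m$ of $\Sigma$. The bounds below are uniform in such $\hS$. As $\delta_m\to0$, Lemma \ref{lem:reg} gives $|J|\ge(1-\kappa)m$ for large $m$. Since $I_1$ is independent of $(B,J)$,
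\[
s=(1+o_p(1))m^{1-\gamma},\qquad |I_1\cap J|\ge(1-\kappa-o_p(1))s .
\]

\emph{The adjusted means.} Let $\mathcal N_i=\{j:|B_{ij}|>\bar R/N\}$. Then $|\mathcal N_i|\le N$ and $i\notin\mathcal N_i$. The sum $E_i=\sum_{j\in I_1\setminus\mathcal N_i}|B_{ij}|$ has independent terms in $[0,\bar R/N]$ and mean at most $\bar Rm^{-\gamma}$. Thus $\EE\exp(NE_i/\bar R)\le\exp(2Nm^{-\gamma})\le2$. So $\max_iE_i\le3\bar RL/N=o(1)$ with probability tending to one.

Call $i$ \emph{crowded} if $\{i\}\cup\mathcal N_i$ contains at least two signals. The expected number of crowded indices is at most $(N+1)^2m^{1-2\gamma}$. With probability tending to one, their number is at most $m^{1-2\gamma+o(1)}$. Since $B_{ij}\ge-1-o(1)$, the uncrowded $i\in J$ satisfy, uniformly in $i$ and $\eta$,
\[
\theta_i^\eta\le(u+o(1))\ell,\qquad\text{and}\qquad\theta_i^\eta=(u+o(1))\ell\quad\text{if }i\in I_1.
\]

\emph{The checks in Step 3 of the algorithm.} Condition also on a support with these properties. Then (\ref{A}) holds, and $\lambda^2\le\gamma$. So for every $\eta$,
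\[
|A|+D\le Cs\ell+m^{\lambda^2}\{Cs\ell\,m^{-(\lambda-w)^2}+m^{1-2\gamma+o(1)}\}\le m^{3w+o(1)}S\le m^{c/10}S .
\]
By Proposition \ref{prop:core}(b), all $M$ checks on $T^\eta(g_0)$ are passed with probability tending to one. So is the check on $\|X\|_\infty$, by a union bound.

\emph{The count.} Each uncrowded signal in $J$ belongs to $A$, and it lands in $\mathcal W$ with probability $1-o(1)$. By Markov's inequality, all but $o_p(s)$ of them do so. Also $m^{-c/5}(S+|A|)=o(s)$. Proposition \ref{prop:core}(a) now gives $\min_\eta T^\eta(g)\ge(1-\kappa-o_p(1))s$. Hence $\hat s_\vartheta\ge(1-4\kappa)s$ with probability tending to one.

\subsection{Proof of Theorem \ref{thm:n}}

From here on, the configuration constants are no longer used, and their letters are free. We construct a prior on $\Sigma$ under which the full data have nearly the same law with and without signals.

\emph{Constants.} Let $p=n+1=O(L)$, $M=\lceil m^{0.6}\rceil$ and $K=\lfloor\nu L\rfloor$. The number $d$ of multi-indices $k\in\mathbb N^p$ with $1\le|k|\le K$ is at most $x^{-K}(1-x)^{-p}$ for any $x\in(0,1)$. Choose $x$ and then $\nu>0$ so small that $d\le m^{0.01}$ and $9^K\le m^{0.01}$. Next choose $r\in(0,1/3)$ so small that
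\[
(1-3r)^{-p}\le m^{0.01},\qquad \sum_{|k|>K}r^{|k|}\le r^{\nu L/2}(1-\sqrt r)^{-p}\le m^{-2}.
\]
Finally choose $h_0\le r/100$ so small that, for $\mu=\sqrt{2hL}$ and $h\le h_0$,
\[
\sum_{j>K}\mu^{2j}/j!\le(2h_0)^{\nu L}e^L\le m^{-2}.
\]

\emph{The prior.} Assign the coordinates independently and uniformly to $M$ blocks. Let the correlation be $r$ within blocks and zero between them. Let $y_i\in\mathbb R^p$ consist of $X_i$ and the $i$th coordinates of the reference vectors. Then
\[
y_i=\mu_ie_1+\sqrt r\,w_{{\rm block}(i)}+\sqrt{1-r}\,z_i,
\]
where $w_1,\ldots,w_M$ and the $z_i$ are independent $N(0,I_p)$ vectors. Given $w=(w_1,\ldots,w_M)$, the $y_i$ are independent and identically distributed. In this proof, densities, integrals and norms of functions are taken with respect to $N(0,I_p)$. By Mehler's formula, the density without signals is
\[
f_w=1+M^{-1/2}\sum_{|k|\ge1}r^{|k|/2}G_k(w)H_k,\qquad G_k(w)=M^{-1/2}\sum_{j=1}^MH_k(w_j),
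\]
where the $H_k$ are products of Hermite polynomials. Note that $\EE G_k^2=1$. Define the shift operator $(\mathcal Sf)(y)=e^{\mu y_1-\mu^2/2}f(y-\mu e_1)$. The density with signals is
\begin{equation}\label{fprime}
f'_w=f_w+m^{-\gamma}\sum_{j\ge1}\frac{\mu^j}{\sqrt{j!}}H_{je_1}+m^{-\gamma}(\mathcal S-I)(f_w-1).
\end{equation}
Gaussian hypercontractivity states that $\|\sum c_kH_k\|_4^2\le\sum3^{|k|}c_k^2$. It gives
\begin{equation}\label{L4}
\EE\|f_w-1\|_4^2\le M^{-1}(1-3r)^{-p}\le m^{-0.59}.
\end{equation}
For any $f$, we have $\|\mathcal Sf\|_2^2=e^{\mu^2/2}\int e^{\mu y_1}f^2\le m^{3h}\|f\|_4^2$. Since $\gamma\ge1/3$, the last term of (\ref{fprime}) has $L_2$ norm $o_p(m^{-1/2})$. By the choice of $r$ and $h_0$, the parts of degree above $K$ in the other two terms have $L_2$ norm $O_p(m^{-1})$.

\emph{Coupling.} Let $G=(G_k)_{1\le|k|\le K}$. Up to these errors, the signals replace $G$ by $G+\Delta$. Here $\Delta_{je_1}=M^{1/2}m^{-\gamma}r^{-j/2}\mu^j/\sqrt{j!}$ and the other entries vanish, so
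\[
|\Delta|^2\le Mm^{-2\gamma+2h/r}\to0 .
\]
We use Theorem 1 of \citet{Bonis20}. It implies that the normalized sum of $M$ independent copies of a centered vector $V\in\mathbb R^d$ with identity covariance is within $14d^{1/4}(\EE|V|^4/M)^{1/2}$ of $N(0,I_d)$ in the Wasserstein distance of order two. For $V=(H_k(w_1))_{1\le|k|\le K}$, hypercontractivity gives $\EE|V|^4\le d^29^K$. So $G$ can be coupled with a standard normal vector at distance $O_p(m^{0.02}M^{-1/2})$.

Moreover, $N(\Delta,I_d)$ and $N(0,I_d)$ can be coupled to agree with probability tending to one. Gluing these couplings, we obtain $w$ and $\tilde w$, each with the original law, such that
\[
|G(w)+\Delta-G(\tilde w)|=O_p(m^{0.02}M^{-1/2}).
\]
It follows that $\|f'_w-f_{\tilde w}\|_2=O_p(m^{0.02}/M)+o_p(m^{-1/2})=o_p(m^{-1/2})$.

\emph{Conclusion.} The set $\{f_{\tilde w}<1/2\}$ has Gaussian measure at most $16\|f_{\tilde w}-1\|_4^4$. Splitting on this set and using (\ref{L4}),
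\[
\int\big(\sqrt{f'_w}-\sqrt{f_{\tilde w}}\big)^2\le2\|f'_w-f_{\tilde w}\|_2^2+4\|f'_w-f_{\tilde w}\|_2\|f_{\tilde w}-1\|_4^2=o_p(1/m).
\]
So the total variation distance between the two $m$-fold product measures tends to zero in probability. By convexity, the distance between the two mixtures tends to zero. Without signals, (\ref{valid}) gives $\PP(\hat\pi>0)\le\alpha$ for every $\Sigma$. With signals, the prior average of $\PP(\hat\pi>0)$ is therefore at most $\alpha+o(1)$.

\subsection{Proof of Proposition \ref{prop:low}}

The hypothesis forces $\gamma>1/2$. Adding independent noise cannot increase total variation, so we may take the covariance to be $\Sigma^\circ$. Write $\Omega=(\Sigma^\circ)^{-1}$, and note that $\Omega_{ii}\ge1$.

Let $P_k$ be the law of the noise plus $\sqrt h\,\ell(e_{i_1}+\cdots+e_{i_k})$, with independent uniform indices. Given $s\le2m^{1-\gamma}$, the law of $X$ is within $s^2/m=o(1)$ of $P_s$. The laws $P_{k+1}$ and $P_k$ are convolutions of $P_1$ and $P_0$ with a common measure. Hence $\TV(P_s,P_0)\le s\,\TV(P_1,P_0)$, and it suffices to show that $\TV(P_1,P_0)=o(m^{\gamma-1})$.

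Put $Y_i=(\Omega X)_i/\sqrt{\Omega_{ii}}$ and $x_i=\sqrt{h\Omega_{ii}}$. Then $dP_1/dP_0=m^{-1}\sum_i\exp(x_i\ell Y_i-x_i^2L)$. Under $P_0$, the $Y_i$ are standard normal, and their correlation matrix has operator norm at most $1/c_0$. By Schur's inequality, so do its entrywise powers. A Hermite expansion therefore gives $\Var\sum_if_i(Y_i)\le c_0^{-1}\sum_i\Var f_i(Y_i)$ for any square integrable $f_i$. Truncating the summands at $Y_i\le\ell$, we obtain
\[
\TV(P_1,P_0)\le\max_i\Pb((1-x_i)\ell)+C\max_i\{m^{2x_i^2-1}\Pb((2x_i-1)\ell)\}^{1/2}\le C\max_im^{-e(x_i)} .
\]
Here $e(x)=1/2-x^2$ on $[0,1/2]$ and $e(x)=(1-x)^2$ on $[1/2,1]$. This function is strictly decreasing, and $e(\sqrt{\rho^*(\gamma)})=1-\gamma$. Since $\limsup\max_ix_i^2<\rho^*(\gamma)$, the claim follows.

\subsection{Proofs of Proposition \ref{prop:v} and Corollary \ref{cor:ex}}

Taking $B=0$ shows that $v_*\le1$. For $e>0$, let $\Pi$ be the projection onto those of the first $k$ eigenvectors of $\Sigma$ whose eigenvalues are at least $em$. Then $em\Pi\preceq\Sigma$, so $\|\Pi\|_{\max}\le1/(em)$ and $\rc\Pi\le1/e$. The variances of $X-\Pi X$ exceed the residual variances after $k$ factors by nonnegative amounts whose sum is at most $kem$. Setting the diagonal of $\Pi$ to zero changes these variances by $o(1)$, and makes the matrix admissible for large $m$. Since $e$ is arbitrary, Markov's inequality proves the proposition.

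For the corollary, let $v$ be the tabulated value. In the block models, take $B_{ij}=\rho/\{1+(b-2)\rho\}$ for distinct $i,j$ in a common block. In the autoregressive model, take $B_{i,i\pm1}=\rho/(1+\rho^2)$. These matrices are admissible, and $\rc B\le1$. Except at the two ends of the autoregression, they give the exact regression of $X_i$ on the other coordinates, with residual variance $1/\max_j(\Sigma^{-1})_{jj}\to v$. So $v_*\le v$, and Proposition \ref{prop:low} applies with $\Sigma^\circ=\Sigma$. In the last model, Proposition \ref{prop:v} gives $v_*\le v$, and Proposition \ref{prop:low} applies with $\Sigma^\circ=(1-\rho)I$. In each case, Theorem \ref{thm:main} gives consistency and rules out $v_*<v$.

\subsection{Proof of Theorem \ref{thm:hom}}

Choose $v<v_*$ with $h<v\rho^*(\gamma)$. By (\ref{vstar}) and a diagonal argument, we may pass to a subsequence along which
\begin{equation}\label{nopred}
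\max_i\Var(X_i-(B_mX)_i)>v\quad\text{for all large }m,
\end{equation}
whenever the $B_m$ are admissible and $\rc{B_m}$ is bounded. We obtain $\Sigma'$ from the graphical lasso \citep{BEA08}.

Fix $0<e<\min(1/5,v/8)$, and let $\Sigma_e=\Sigma+eI$. For $\Omega\succ0$ and $x\in(0,1]$, define
\[
\mathcal L(\Omega)=m^{-1}\{\tr(\Sigma_e\Omega)-\log\det\Omega\},\qquad
F_m(x)=\min_{\Omega\succ0}\Big\{\mathcal L(\Omega)+\frac xm\sum_{i,j}|\Omega_{ij}|\Big\}.
\]
These values are bounded above by $3$, and below by a constant depending only on $e$. Along a further subsequence, $F_m(1/k)$ converges to some $F(1/k)$ for each $k$, and $F(1/k)$ decreases to a finite limit $F_0$. Every positive definite sequence $\Omega'$ with bounded $\rc{\Omega'}$ then satisfies $\liminf\mathcal L(\Omega')\ge F_0$.

Fix $x=1/k\le e$ with $F(x)<F_0+e^4$, and let $\Omega$ attain $F_m(x)$. The optimality conditions give
\[
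\|\Omega^{-1}-\Sigma_e\|_{\max}\le x,\qquad \tr(\Sigma_e\Omega)+x\sum_{i,j}|\Omega_{ij}|=m.
\]
The minimizer is unique, so it has the symmetries of $\Sigma$. Hence $\rc\Omega\le1/x$, and all matrices below have constant diagonal.

Choose a polynomial $r$ with $1-e\le(1+ez)r(z)\le1$ on $[0,1/x]$. Put $W=\Omega r(\Omega)$ and $P=e\Omega r(\Omega)^2$. Then $0\preceq P\preceq I$, $P\preceq eW$ and $\Omega P=eW^2$. The matrix $\Omega'=\Omega(I-e^2P)$ is positive definite. It is a fixed polynomial in $\Omega$, so $\rc{\Omega'}$ is bounded. Using $-\log(1-z)\le z+z^2$ on $[0,1/2]$, we get for large $m$
\[
-e^4\le\mathcal L(\Omega')-\mathcal L(\Omega)\le\frac{e^3}{m}\{\tr\,W-\tr(W\Sigma_eW)\}+e^4 .
\]
With $\omega=W_{11}$, this gives $(W\Sigma W)_{ii}\le\omega+2e$ for every $i$.

Let $\Sigma^\circ=\Omega^{-1}+eI$. Then $\|\Sigma^\circ-\Sigma\|_{\max}\le3e$ and $W\succeq(1-e)(\Sigma^\circ)^{-1}$. Thus $\omega\ge(1-e)/(1+3e)\ge1/2$. Since $W\succeq0$ has constant diagonal, $B=I-W/\omega$ is admissible. Also $\rc B$ is bounded, and the residual variances of $B$ are at most $1/\omega+8e$. By (\ref{nopred}), $1/\omega>v-8e$.

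The correlation matrix $\Sigma'=\Sigma^\circ/\Sigma^\circ_{11}$ therefore satisfies
\[
\|\Sigma'-\Sigma\|_{\max}\le6e,\qquad\Sigma'\succeq\frac e2I,\qquad[(\Sigma')^{-1}]_{ii}\le\frac{1+3e}{(1-e)(v-8e)} .
\]
For all small $e$, Proposition \ref{prop:low} shows that signals are undetectable under $\Sigma'$ along the subsequence. Now let $e=e_j\to0$. Choose increasing indices $m_j$ at which the corresponding total variation distance is at most $1/j$. Use the corresponding $\Sigma'$ at $m_j$, and set $\Sigma'_m=\Sigma_m$ for all other $m$. This proves the theorem.

\end{document}
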